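# Self-Excitation of Greedy Policies under a Twist Condition and Convergence Rates of On-Policy LSPI in Multi-Dimensional Continuous MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for on-policy least-squares policy iteration (LSPI) assume that each policy visits enough states to identify its value function. We show that greedy policies do this by themselves in a class of continuous, possibly nonconcave problems. In this class the contribution is smooth, its gradient in the decision is strongly monotone in one component of the state (a twist condition), and the state noise has a regular density. The law of the greedy post-decision state is then nearly invariant under small translations in directions where no constraint binds, with constants polynomial in the dimension.

Suppose also that the constraints are slack with probability bounded below, and that the value functions of greedy policies are polynomials of fixed degree with known bounds. A constrained LSPI with exact greedy steps and no exploration then has regret $O(\log T)$ on a single trajectory, with a constant polynomial in the dimension and the problem bounds. This order in $T$ is optimal, and no algorithm can guarantee it if either the noise or the slackness condition is dropped. In fixed dimension, convergence extends to analytic neural networks and to analytic value functions of unknown form.

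## 1 Introduction

With a vector-valued decision, it is convenient to write Bellman's equation around the post-decision state $y$:

$$V(y)=\mathbb E\Big[\max_a\{C(x,a)+\gamma V(y(x,a))\}\,\Big|\,y\Big].\tag{1}$$

Here $x$ is the next pre-decision state, and $y(x,a)$ is the state just after decision $a$. In an energy system, $y$ may list the levels of hundreds of storage devices, while $x$ also reflects new supplies and prices.

Ma & Powell (2010) solve (1) by an on-policy method: follow the greedy policy, fit its value function to the observed trajectory, and repeat. They avoid random exploration because in high dimension it spends most of its time on irrelevant states. In exchange, they assume that every policy induces an irreducible post-decision chain whose support has nonempty interior. For unknown value functions they also need an invariant density bounded away from zero.

Noise alone does not deliver these properties. A policy that always refills storage to the same level sends every state to a single point and learns nothing about any other level. The question is whether greedy policies can behave in this way.

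We show that under a twist condition and regular noise they cannot, except by pressing against constraints. The difficulty is the dimension. The first-order condition for an interior maximizer bounds the density of the post-decision state, but the bound is exponential in the dimension. It leaves open that all the mass lies in an exponentially thin layer. Moreover, without concavity the greedy policy is discontinuous and may skip open regions entirely.

All our upper bounds use the twist and noise conditions (Assumptions 1 and 2). The results are the following.

1. **Greedy policies dither themselves** (Theorem 1). Translating the post-decision state by $h$ along unconstrained directions raises the probability of any set by at most a polynomial times $\sqrt{|h|}$.
2. **Saturation is the only obstruction** (Theorem 2). For box constraints and polynomial bases of fixed degree, at least twice their interaction order, the smallest eigenvalue of the on-policy design matrix is polynomially equivalent to an explicit measure of slackness.
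3. **Pure exploitation has logarithmic regret** (Corollary 6.1). Under slackness and a polynomial basis of fixed degree, the constant is polynomial in the dimension and the problem bounds. A $C^1$ approximation error $\eta$ adds a loss of order $\eta^2$ per step.
4. **The form of the value function need not be known** (Theorem 4). Under slackness and in fixed dimension, regret is sublinear for analytic value functions with known bounds and $T^{o(1)}$ for entire ones. It is logarithmic when they lie in a compact, finite-dimensional analytic family.

The bounds count observations. The greedy step is assumed to be solved exactly, which in general is a global optimization problem.

Section 2 reviews earlier work, and Section 3 gives the model and the algorithm. Section 4 studies a single greedy decision. Sections 5 and 6 treat policy evaluation and policy iteration. Section 7 handles value functions of unknown form, and Section 8 concludes.

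## 2 Literature Review

Figure 1 classifies the closest results by where their information about the value function comes from.

| | Source of information | Guarantee |
|---|---|---|
| Ma & Powell (2010) | irreducibility assumed for all policies | asymptotic |
| Lazaric et al. (2012) | coverage assumed for greedy policies | finite-sample error |
| Jin et al. (2020) | optimism | $\tilde O(\sqrt T)$ regret |
| Duan & Wainwright (2024) | initial exploration, covariance assumed | logarithmic regret |
| Wang et al. (2025) | initial exploration, excitation assumed | polylogarithmic regret |
| Civitavecchia & Papini (2025) | feature diversity assumed | sublinear regret |
| Liang et al. (2026) | known dynamics, exogenous noise | $\tilde O(\sqrt T)$ regret |
| This paper | excitation derived from twist, noise and slackness | $O(\log T)$ regret |

Figure 1: Some guarantees for learning with function approximation

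### 2.1 Learning without exploration

Greedy contextual bandit algorithms succeed when the features themselves are diverse or randomly perturbed (Kannan et al. (2018), Bastani et al. (2021)). Civitavecchia & Papini (2025) carry a diversity hypothesis over to reinforcement learning. In our model the controller chooses the point at which the features are evaluated after seeing the noise, so it is able to cancel that noise.

Nascimento & Powell (2013) justify pure exploitation for concave problems with scalar storage. Liang et al. (2026) do so when the only unknown is an exogenous process, so that every observation can be replayed under every decision. Here the unknown transition law depends on the decision.

### 2.2 Fast rates for continuous problems

Cassel et al. (2020) obtain logarithmic regret for partly known linear quadratic systems. Wang et al. (2025) treat parametric nonlinear systems, assuming an identifying initial policy and a persistently exciting optimal policy. Duan & Wainwright (2024) and Wang, Blanchet & Glynn (2026) derive fast rates from curvature or growth conditions at the optimal decision. In our model both excitation and quadratic growth are proved.

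### 2.3 Discussion of related works

Our algorithm is that of Ma & Powell (2010), which builds on Bradtke & Barto (1996) and Lagoudakis & Parr (2003). We add a parameter constraint and a schedule of sample sizes.

Several tools are borrowed. The twist condition comes from optimal transport (Villani (2009)). Lemma 4.2 is a quantitative form of the sliding-paraboloid argument behind Jensen's lemma (Crandall et al. (1992)), and Cox (2018) proves a related almost sure uniqueness result. Moving the noise to compensate for a change in a maximizer is the idea of objective perturbation, developed for convex problems by Chaudhuri et al. (2011). Lemma 4.3 is akin to the stability of nonconvex perturbed leaders (Suggala & Netrapalli (2020)).

Lemma 5.3 uses the on-policy monotonicity of Tsitsiklis & Van Roy (1997). Lemmas 7.1 and 7.2 are versions of known facts (Vessella (1999), Roytvarf & Yomdin (1997)), and the lower bounds adapt the uninformative-price argument of Broder & Rusmevichientong (2012). To our knowledge, Theorem 1 and its consequences for policy iteration are new.

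## 3 Preliminaries and the algorithm

We write $|\cdot|$ for the Euclidean and $\ell^2$ norms. The norm $\|f\|_{C^j}$ is the largest supremum of the operator norms of the derivatives of orders $0,\dots,j$. All data and selections are Borel measurable.

### 3.1 Markov decision processes

Let $d=m+l$ with $m\ge1$, and let $\mathcal Y=[-1,1]^d$. A pre-decision state is $x=(\xi,e,z)$, where $\xi\in\mathbb R^m$, $e\in[-1,1]^l$, and $z$ lies in a standard Borel space. The decision $a$ is chosen from a nonempty compact set $K(z)\subset[-1,1]^m$, which need not be convex. The post-decision state is $y=(a,e)$, so $e$ holds its uncontrolled coordinates. The contribution is

$$C(x,a)=C_0(x)+c(z,\xi,a,e).$$

Starting from $y_0$, the state $x_{t+1}$ is drawn from $P(\cdot|y_t)$. The controller knows $c$ and $K$ and observes states and contributions. It does not know $P$ or $C_0$. Fix constants $J,D_0,L\ge1$ and put $D=D_0+L$.

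**Assumption 1 (Twist).** Each $c(z,\cdot)$ is $C^3$ on $\mathbb R^m\times\mathcal Y$. The gradient $\nabla_\xi c$ and the derivative tensors of orders two and three have norm at most $D_0$, and

$$v^T(\nabla^2_{a\xi}c)\,v\ge|v|^2\quad\text{for all }v\in\mathbb R^m.\tag{2}$$

Also, $\mathbb E[\max_aC(x,a)^2\,|\,y]\le L^2$ for all $y$.

Any positive constant on the right of (2) can be normalized to one by rescaling $\xi$. The condition holds for a random price term $\xi^Ta$. It also holds when $a=\xi+u$ and the control $u$ has a strongly convex cost $k(u)$ with bounded second and third derivatives: take $c=k(-\xi)-k(a-\xi)$. Any smooth function of $y$ may be added in either case.

**Assumption 2 (Noise).** Under every $P(\cdot|y)$, and conditionally on $z$, the vector $\omega=(\xi,e)$ has a density $\rho$ on $\mathbb R^d$. With $\rho_t(\omega)=\inf_{|v|\le t}\rho(\omega+v)$, it satisfies

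$$\int(\rho-\rho_t)\le Jt\quad\text{for all }t>0.$$

Independent coordinates with unimodal densities bounded by $b$ satisfy this with $J=2db$, since each one-dimensional level set shrinks by $2t$. The condition is preserved under mixtures. It allows bounded support.

### 3.2 Contraction operators

For a policy $\pi$ and $\gamma\in(0,1)$, let

$$M_\pi V(y)=\mathbb E[C(x,\pi(x))+\gamma V(\pi(x),e)\,|\,y].$$

Let $MV$ be the right side of (1). As usual, we suppose that $M$ preserves continuity. Both operators are monotone $\gamma$-contractions, with fixed points $V^\pi$ and $V^*$. Writing $Q^*(x,a)=C(x,a)+\gamma V^*(a,e)$, we define the regret by

$$R(T)=\mathbb E\sum_{t=1}^T\Big[\max_aQ^*(x_t,a)-Q^*(x_t,a_t)\Big].$$

### 3.3 Value function approximation

Let $\phi=(\phi_j)$ be a finite or countable family of basis functions on $\mathcal Y$, scaled so that $\sum_j\|\phi_j\|_{C^3}^2\le1$. Put $V_\theta=\phi^T\theta$. Then $|\phi(y)|\le1$ and $\|V_\theta\|_{C^3}\le|\theta|$.

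The parameter ranges over a known compact set $\Theta\subset\{|\theta|\le L\}$. Let $\pi_\theta$ be greedy for $V_\theta$, with any rule for ties.

**Assumption 3 (Approximation).** There is $\eta\in[0,1]$ such that for every $\theta\in\Theta$, some $\bar\theta\in\Theta$ satisfies $\|V^{\pi_\theta}-V_{\bar\theta}\|_{C^1}\le\eta$.

For $\eta=0$, this is a bounded form of the spanning hypothesis of Ma & Powell (2010), imposed on greedy policies only.

### 3.4 Saturation

For $I\subset\{1,\dots,d\}$, let $\mathbb R^I$ denote the vectors supported on $I$, and put $\bar K=K(z)\times[-1,1]^l$. We call $I$ *$r$-free* at $y\in\bar K$ if

$$w\in\bar K,\quad|w-y|\le r,\quad h\in\mathbb R^I,\quad|h|\le r\quad\Longrightarrow\quad w+h\in\bar K.$$

For a polyhedron described with unit normals, this holds if every constraint involving a coordinate in $I$ has slack at least $2r$.

**Assumption 4 (Slackness of order $q$).** There are $p,r\in(0,1]$ with the following property. For every $\theta\in\Theta$, every $y$ and every $I$ of size $q$, the set $I$ is $r$-free at $(\pi_\theta(x),e)$ with $P(\cdot|y)$-probability at least $p$.

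This asks for no variation in the decisions, since a constant interior decision is slack. For a box it can be enforced by a penalty of arbitrarily small height.

**Proposition 1 (Steep penalties give slackness).** *Under Assumption 2, let $K(z)=[-1,1]^m$ and $c=c_0-\varepsilon\sum_ia_i^{2s}$. Suppose that $\sup_a|\nabla_ac_0|\le X$ with probability at least $3/4$ under every $P(\cdot|y)$. If the integer $s$ exceeds both $J$ and $(L+X)/\varepsilon$, then Assumption 4 holds for every $q$, with $p=1/2$ and $r=1/(8s)$.*

Proof: If $|a_i|>1-2r$, then $|a_i|^{2s-1}\ge1/2$, so the penalty has slope at least $\varepsilon s>L+X$. On the stated event, moving $a_i$ toward zero improves the objective, and such an $a$ is not greedy. Next, $\rho_{2r}$ vanishes wherever some $|e_i|>1-2r$, so this has probability at most $2Jr\le1/4$. With probability at least $1/2$, all coordinates therefore have slack $2r$. ∎

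### 3.5 Algorithm details

> **Step 0:** Choose any $\theta_0\in\Theta$ and set $\chi=2/(1+\gamma)$.
>
> **Step 1:** For $n=0,1,\dots$, set $N=\lceil\chi^n\rceil$ and do Steps 2–4.
>
> **Step 2:** Continue the trajectory for $N+1$ decisions under $\pi_n=\pi_{\theta_n}$. Label the post-decision states $y_1,\dots,y_{N+1}$ and the contributions $C_1,\dots,C_{N+1}$.
>
> **Step 3:** Form
> $$G(\theta)=\frac1N\sum_{t=1}^N\phi(y_t)\big(C_{t+1}+\gamma V_\theta(y_{t+1})-V_\theta(y_t)\big).$$
>
> **Step 4:** Choose $\theta_{n+1}\in\Theta$ with $|G(\theta_{n+1})|\le\min_\Theta|G|+L/\sqrt N$.

Figure 2: On-policy LSPI with a parameter constraint

The equation $G(\theta)=0$ defines the usual least-squares temporal difference estimate. That estimate is admissible in Step 4 whenever it lies in $\Theta$. The algorithm uses no resets, bonuses or randomized decisions.

## 4 Self-excitation of greedy policies

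Assumptions 1 and 2 hold throughout this section. Fix the previous post-decision state and a function $V$ with $\|V\|_{C^3}\le L$. We argue conditionally on $z$. All bounds are uniform in $z$ and can be averaged.

Put $\Phi(\xi,a,e)=c(z,\xi,a,e)+\gamma V(a,e)$. Its derivatives of orders two and three, and $\nabla_\xi\Phi$, are bounded by $D$. Let $a(\omega)$ be the greedy decision and $Y=(a(\omega),e)$. When $e$ is fixed we suppress it and write

$$\psi(\xi)=\max_{w\in K}\Phi(\xi,w),\qquad b(\xi)=\nabla_\xi\Phi(\xi,a(\xi)).$$

The function $\psi$ is $D$-Lipschitz. For $w\in K$ and $v\in\mathbb R^m$, Taylor's theorem and (2) give

$$\psi(\xi+v)\ge\Phi(\xi,w)+\nabla_\xi\Phi(\xi,w)^Tv-\tfrac D2|v|^2,\tag{3}$$

$$|\nabla_\xi\Phi(\xi,w)-b(\xi)|\ge|w-a(\xi)|.\tag{4}$$

We avoid exponential constants by moving probability mass only with maps whose Lipschitz constant is close to one.

**Lemma 4.1 (Transport of mass).** *Let $S,S'\subset\mathbb R^d$ be Borel sets. Suppose a map $(\xi,e)\mapsto(\Psi_e(\xi),e+e_0)$ sends $S$ onto $S'$ and moves no point more than $t$. Suppose also that each $\Psi_e$ is $(1+t)$-Lipschitz. Then $\mathbb P(S')\le\mathbb P(S)+(J+m)t$.*

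Proof: For $u>0$, the set $S'\cap\{\rho_t>u\}$ lies in the image of $S\cap\{\rho>u\}$. On each slice of fixed $e$, the map multiplies volume by at most $(1+t)^m$. Integrating over $e$ and $u$ gives

$$\mathbb P(S')-Jt\le\int_{S'}\rho_t\le(1+t)^m\,\mathbb P(S).$$

The claim follows from $(1+t)^{-m}\ge1-mt$. ∎

**Lemma 4.2 (Quadratic growth).** *For $0<\epsilon\le1/D$, let $\Gamma_\epsilon$ be the set of $\omega$ such that*

$$\Phi(\xi,a(\omega),e)-\Phi(\xi,w,e)\ge\tfrac\epsilon4|w-a(\omega)|^2\quad\text{for all }w\in K.\tag{5}$$

*Then $\mathbb P(\Gamma_\epsilon)\ge1-(J+m)D\epsilon$.*

Proof: Let $S$ be the set of $(\xi,e)$ for which

$$\psi(\xi+v)\le\psi(\xi)+b(\xi)^Tv+\frac{|v|^2}{2\epsilon}\quad\text{for all }v.\tag{6}$$

Put $g=\nabla_\xi\Phi(\xi,w)-b(\xi)$. On $S$, inequalities (3) and (6) give $\psi(\xi)-\Phi(\xi,w)\ge g^Tv-|v|^2/\epsilon$. Taking $v=\epsilon g/2$ and using (4) shows that $S\subset\Gamma_\epsilon$.

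Fix $e$, and define $\Psi_e(\xi)=\xi-\epsilon b(\xi)$ on the corresponding slice of $S$. It moves points by at most $D\epsilon$.

This map is onto $\mathbb R^m$. Given $\xi_0$, let $\xi$ maximize $\psi(\cdot)-|\cdot-\xi_0|^2/(2\epsilon)$. Then $\xi$ also maximizes the smooth function $\Phi(\cdot,a(\xi))-|\cdot-\xi_0|^2/(2\epsilon)$. Hence $\xi_0=\xi-\epsilon b(\xi)$, and the maximality of $\xi$ is exactly (6).

To bound the Lipschitz constant, put $\hat\psi=\psi+\frac D2|\xi|^2$, $\hat b=b+D\xi$ and $\Lambda=D+1/\epsilon$. For $\xi_1,\xi_2$ in the slice, (3) and (6) give

$$\hat\psi(\xi_1)+\hat b_1^T(\xi_2+v-\xi_1)\le\hat\psi(\xi_2+v)\le\hat\psi(\xi_2)+\hat b_2^Tv+\tfrac\Lambda2|v|^2.$$

Take $v=(\hat b_1-\hat b_2)/\Lambda$, and add the inequality with the indices exchanged. This yields

$$(\hat b_1-\hat b_2)^T(\xi_1-\xi_2)\ge|\hat b_1-\hat b_2|^2/\Lambda.$$

Thus $\xi-\hat b/\Lambda$ is 1-Lipschitz, and $\Psi_e=\epsilon\Lambda(\xi-\hat b/\Lambda)$ is $(1+D\epsilon)$-Lipschitz. Apply Lemma 4.1 with $t=D\epsilon$ and $S'=\mathbb R^m\times[-1,1]^l$. ∎

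**Theorem 1 (Greedy policies dither themselves).** *Under Assumptions 1 and 2, let $Y$ be the greedy post-decision state for any $V$ with $\|V\|_{C^3}\le L$. For every $I$, $r\in(0,1]$, $h\in\mathbb R^I$ and Borel set $A$,*

$$\mathbb P\{I\text{ is }r\text{-free at }Y,\ Y+h\in A\}\le\mathbb P\{Y\in A\}+16(J+m)D^2\sqrt{|h|/r}.$$

Proof: Put $\sigma=D^2\sqrt{|h|/r}$. The claim is trivial unless $0<\sigma\le1/15$. In that case set $\epsilon=15\sigma/D$, so that

$$225D^3|h|/r\le\epsilon\le1/D,\qquad|h|\le r/4.\tag{7}$$

Let $S'$ be the set of $\omega\in\Gamma_\epsilon$ for which $I$ is $r$-free at $Y(\omega)$ and $Y(\omega)+h\in A$. For each $\omega\in S'$ we construct a nearby state whose greedy post-decision state is exactly $Y(\omega)+h$.

(a) *Construction.* Write $h=(h_a,h_e)$, $Y(\omega)=(a,e)$ and $(a',e')=(a,e)+h$. This last point lies in $\bar K$ by freeness. Let $U=\nabla_a\Phi$. By (2), the map $U(\cdot,a',e')$ is strongly monotone, so it is a bijection of $\mathbb R^m$ with a 1-Lipschitz inverse. Define $\xi'$ by

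$$U(\xi',a',e')=U(\xi,a,e)=:g.$$

Then $|\xi'-\xi|\le|U(\xi,a,e)-U(\xi,a',e')|\le D|h|$. Put $u=(\xi,a,e)$ and $\zeta=(\xi'-\xi,h)$, so that $|\zeta|\le2D|h|$.

(b) *The unique maximizer at $(\xi',e')$ is $a'$.* Define the remainder

$$\mathcal R(u;v)=\Phi(\xi,a+v,e)-\Phi(u)-U(u)^Tv.$$

By (5),

$$g^Tv+\mathcal R(u;v)\le-\tfrac\epsilon4|v|^2\quad\text{whenever }a+v\in K.\tag{8}$$

We must show that $g^Tv+\mathcal R(u+\zeta;v)<0$ whenever $v\ne0$ and $a'+v\in K$.

Suppose first that $|v|\le r/2$. Freeness, applied to the point $(a'+v,e)$ and the shift $(-h_a,0)$, gives $a+v\in K$. The bound on third derivatives gives

$$|\mathcal R(u+\zeta;v)-\mathcal R(u;v)|\le\tfrac D2|\zeta||v|^2\le D^2|h||v|^2.$$

The required inequality follows from (7) and (8).

Suppose now that $|v|>r/2$. By freeness, $a$ can be moved in both directions along $h_a$, so $g^Th_a=0$. For $t\in[0,1]$, let $u_t=u+t\zeta=(\xi_t,a_t,e_t)$ and $v_t=v+(1-t)h_a$. Then $a_t+v_t=a'+v$ is constant, and $|v|/2\le|v_t|\le3|v|/2$. Let $\zeta_\omega$ be the $(\xi,e)$ part of $\zeta$. Differentiating,

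$$\frac d{dt}\mathcal R(u_t;v_t)=\big[\nabla_\omega\Phi(\xi_t,a'+v,e_t)-\nabla_\omega\Phi(u_t)\big]^T\zeta_\omega-v_t^T\,\nabla U(u_t)\,\zeta.$$

The absolute value of this derivative is at most $2D|\zeta||v_t|\le12D^2|h||v|^2/r$. Applying (8) to $v_0=v+h_a$ gives

$$g^Tv+\mathcal R(u+\zeta;v)\le\Big(-\frac\epsilon{16}+\frac{12D^2|h|}r\Big)|v|^2<0.$$

(c) *The construction loses little probability.* Take two points of $S'$ with the same $e$. Adding (5) for the two points gives

$$\tfrac\epsilon2|a_1-a_2|^2\le D|\xi_1-\xi_2||a_1-a_2|.$$

Hence $|u_1-u_2|\le(3D/\epsilon)|\xi_1-\xi_2|$. By strong monotonicity and the identities $U(u_i+\zeta_i)=U(u_i)$,

$$\begin{aligned}|\zeta_1-\zeta_2|&\le|U(u_2+\zeta_1)-U(u_2+\zeta_2)|\\&=\big|[U(u_2+\zeta_1)-U(u_2)]-[U(u_1+\zeta_1)-U(u_1)]\big|\\&\le D|\zeta_1||u_1-u_2|\le\frac{6D^3|h|}\epsilon|\xi_1-\xi_2|\le\frac\sigma2|\xi_1-\xi_2|.\end{aligned}$$

The Borel map $\omega\mapsto(\xi',e')$ is therefore injective on $S'$, so its image $S$ is Borel. Its inverse is $(1+\sigma)$-Lipschitz on each slice and moves points by at most $2D|h|\le\sigma$. By (b), $S\subset\{Y\in A\}$. Lemma 4.1 now gives

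$$\mathbb P(S')\le\mathbb P\{Y\in A\}+(J+m)\sigma.$$

Finally, the complement of $\Gamma_\epsilon$ has probability at most $15(J+m)\sigma$ by Lemma 4.2. ∎

The twist also makes the cost of a wrong value function a second-order quantity.

**Lemma 4.3 (Quadratic loss).** *If $\pi$ is greedy for $V$ and $W-V$ is $\delta$-Lipschitz, then $MW-M_\pi W\le3Jm^2D\delta^2$.*

Proof: Measured with $W$, the decision $a=a(\omega)$ loses at most

$$\max_{w\in K}\{\Phi(\xi,w)-\psi(\xi)+\delta|w-a|\}.$$

Put $s=\delta\sqrt m$, and let $\mathcal V$ consist of the $2m$ signed coordinate vectors of length $s$. By (4), for each $w$ some $v\in\mathcal V$ satisfies $\delta|w-a|\le(\nabla_\xi\Phi(\xi,w)-b)^Tv$. By (3), the loss is therefore at most

$$\max_{v\in\mathcal V}\big\{\psi(\xi+v)-\psi(\xi)-b^Tv+Ds^2/2\big\}.$$

Each term is nonnegative, by (3) with $w=a$, so the maximum is at most the sum. The terms for $v$ and $-v$ add up to $f(\xi)-f(\xi-v)+Ds^2$, where $f(\xi)=\psi(\xi+v)-\psi(\xi)$ satisfies $|f|\le Ds$.

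By Assumption 2, the $L^1$ distance between $\rho$ and its translate by $v$ is at most $2Js$. Each of the $m$ pairs thus has mean at most $(2J+1)Ds^2$. ∎

## 5 Convergence of policy evaluation

Theorem 1 lets us treat the greedy policy as though it were randomized over a cube of half-width

$$\tau=\frac{rp^2}{4096(J+m)^2D^4\sqrt q}.$$

We then need such a cube to determine the value function. This is a property of the approximation architecture alone.

**Definition.** Let $0<\kappa\le1\le\beta$. The set $\Theta$ is *$(\kappa,\beta)$-determined* if for each $\vartheta\in\Theta-\Theta$ there is a set $I$ of size $q$ such that $|V_\vartheta|\ge\kappa|\vartheta|^\beta$ on at least half of every $q$-dimensional cube $y+[-\tau,\tau]^I$ contained in $\mathcal Y$.

**Lemma 5.1 (Persistent excitation).** *Suppose Assumptions 1, 2 and 4 hold and $\Theta$ is $(\kappa,\beta)$-determined. Put $\lambda=p\kappa^2/4$. Under every $\pi_\theta$ and from every $y$, the next post-decision state $Y$ satisfies*

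$$\mathbb E[V_\vartheta(Y)^2\,|\,y]\ge\lambda|\vartheta|^{2\beta}\quad\text{for all }\vartheta\in\Theta-\Theta.$$

Proof: Apply Theorem 1 to $A=\{|V_\vartheta|\ge\kappa|\vartheta|^\beta\}$, and average over $h$ uniform on $[-\tau,\tau]^I$. Where $I$ is $r$-free, the cube around $Y$ lies in $\mathcal Y$. The left side therefore averages to at least $p/2$, while the error term is at most $p/4$. Hence $\mathbb P\{Y\in A\}\ge p/4$. ∎

For a multi-index $\nu$, let $\mathcal T_\nu(y)=\prod_i\cos(\nu_i\arccos y_i)$ be the tensor Chebyshev polynomial. Markov's inequality gives $\|\mathcal T_\nu\|_{C^3}\le\max(1,|\nu|_1)^6$.

For $1\le q\le\min(k,d)$, the *$(k,q)$ basis* consists of the functions $\phi_\nu=\mathcal T_\nu/(k^6\sqrt F)$ for which $|\nu|_1\le k$ and $\nu$ has at most $q$ nonzero entries. Here $F\le(2d)^k$ is the number of these functions. The case $q=1$ gives separable approximations.

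We use the Remez inequality of Brudnyi & Ganzburg (1973). If a measurable set $E$ fills a fraction $v$ of a convex body $Q\subset\mathbb R^n$, then every polynomial $f$ of degree at most $k$ satisfies

$$\sup_Q|f|\le(4n/v)^k\sup_E|f|.\tag{9}$$

**Lemma 5.2 (Polynomials are determined).** *For the $(k,q)$ basis, every $\Theta\subset\mathbb R^F$ is $(\kappa,1)$-determined with*

$$\kappa=\frac1{2^{q+1}k^6F}\Big(\frac\tau{96qd}\Big)^k.$$

Proof: Given $\vartheta\ne0$, choose $\nu$ to maximize $|\vartheta_\nu|(3d)^{|\nu|_1}$. Then $|\vartheta_\nu|\ge(3d)^{-k}|\vartheta|/\sqrt F$. Let $I$ be a set of size $q$ containing the support of $\nu$, and freeze the coordinates outside $I$.

On this slice, the coefficient of $\mathcal T_\nu$ in $k^6\sqrt F\,V_\vartheta$ is $\vartheta_\nu$ plus contributions from the other indices that agree with $\nu$ on $I$. For each $j\ge1$, at most $d^j$ of these have degree $|\nu|_1+j$, and each contributes at most $(3d)^{-j}|\vartheta_\nu|$. The coefficient thus has modulus at least $|\vartheta_\nu|/2$.

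A Chebyshev coefficient in $q$ variables is at most $2^q$ times the supremum norm. Therefore

$$\sup_{\rm slice}|V_\vartheta|\ge\frac{(3d)^{-k}|\vartheta|}{2^{q+1}k^6F}.$$

Let $Q$ be a cube of half-width $\tau$ in the slice. Chebyshev's growth inequality, applied along lines through its center, gives $\sup_{\rm slice}|V_\vartheta|\le(4/\tau)^k\sup_Q|V_\vartheta|$. Thus $\sup_Q|V_\vartheta|\ge(8q)^k\kappa|\vartheta|$. By (9), the set $\{|V_\vartheta|<\kappa|\vartheta|\}$ fills at most half of $Q$. ∎

**Theorem 2 (Saturation is the only obstruction).** *Under Assumptions 1 and 2, let $K(z)=[-1,1]^m$ and use the $(k,q)$ basis with $k\ge2q$. Let $Y$ be as in Theorem 1, and put*

$$s=\min_{|I|=q}\mathbb E\prod_{i\in I}(1-Y_i^2).$$

*Then, for an absolute constant $c_1$,*

$$\Big(\frac s{2dkJD}\Big)^{c_1k}\le\lambda_{\min}\big(\mathbb E[\phi(Y)\phi(Y)^T]\big)\le2^qs.$$

Proof: The function $\prod_{i\in I}(1-y_i^2)$ takes values in $[0,1]$ and equals $V_\vartheta$ for some $\vartheta$ with $|\vartheta|^2\ge2^{-q}$. This gives the upper bound.

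For the lower bound, suppose $s>0$ and take $r=s/8$. If $I$ is not $r$-free at $Y$, then $|Y_i|>1-2r$ for some $i\in I$, and the product is at most $s/2$. So each $I$ is $r$-free with probability at least $p=s/2$. The proof of Lemma 5.1 involves only one policy and one previous state. Apply it with these $p,r$ and the constant of Lemma 5.2. ∎

Since excitation holds conditionally at every step, policy evaluation needs no mixing argument.

**Lemma 5.3 (Evaluation error).** *Suppose Assumptions 1–4 hold and $\Theta$ is $(\kappa,\beta)$-determined. Put $\alpha=1/(2\beta-1)$. Conditionally on the history before iteration $n$,*

$$\mathbb E\|V_{\theta_{n+1}}-V^{\pi_n}\|_{C^1}^2\le\frac{402L^2}{(1-\gamma)^2\lambda^2}\big(N^{-\alpha}+\eta^{2\alpha}\big).$$

Proof: Let $\bar\theta$ approximate $V^{\pi_n}$ as in Assumption 3. Put $\vartheta=\theta_{n+1}-\bar\theta$ and $g_t=V_\vartheta(y_t)$.

The temporal differences of $V^{\pi_n}$ are martingale differences with second moment at most $(3L)^2$. Hence

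$$(\mathbb E|G(\bar\theta)|^2)^{1/2}\le3L/\sqrt N+2\eta.$$

Let $\Xi$ be the average over $t\le N$ of $\phi(y_t)\phi(y_t)^T$ minus its conditional mean given the preceding history. Orthogonality of the increments gives $\mathbb E\|\Xi\|^2\le1/N$ in the Hilbert–Schmidt norm. By Lemma 5.1, which holds for all differences at once,

$$\frac1N\sum_{t=1}^Ng_t^2\ge\lambda|\vartheta|^{2\beta}-\|\Xi\||\vartheta|^2.$$

Since $2g_tg_{t+1}\le g_t^2+g_{t+1}^2$, we also have

$$\vartheta^T\big(G(\bar\theta)-G(\theta_{n+1})\big)=\frac1N\sum_{t=1}^Ng_t(g_t-\gamma g_{t+1})\ge\frac{1-\gamma}N\sum_{t=1}^Ng_t^2-\frac{|\vartheta|^2}{2N}.$$

By Step 4, the left side is at most $|\vartheta|(2|G(\bar\theta)|+L/\sqrt N)$. Using $|\vartheta|\le2L$, we obtain

$$(1-\gamma)\lambda|\vartheta|^{2\beta-1}\le Z:=2|G(\bar\theta)|+L/\sqrt N+2L\|\Xi\|+L/N.$$

Here $\mathbb EZ^2\le(10L/\sqrt N+4\eta)^2\le200L^2(1/N+\eta^2)$. Jensen's inequality gives

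$$\mathbb E|\vartheta|^2\le\Big(\frac{200L^2(1/N+\eta^2)}{(1-\gamma)^2\lambda^2}\Big)^\alpha.$$

The claim follows because $\|V_{\theta_{n+1}}-V^{\pi_n}\|_{C^1}^2\le2|\vartheta|^2+2\eta^2$ and $\alpha,\lambda,\eta\le1$. ∎

## 6 Convergence in the mean and regret of policy iteration

**Theorem 3 (Convergence without exploration).** *Suppose Assumptions 1–4 hold and $\Theta$ is $(\kappa,\beta)$-determined. Put*

$$\alpha=\frac1{2\beta-1},\qquad B=\frac{4\cdot10^5\,Jm^2DL^2}{(1-\gamma)^5p^2\kappa^4}.$$

*For any $\theta_0$ and $y_0$, the policy $\pi(t)$ that the algorithm uses at time $t$ satisfies*

$$\mathbb E\|V^*-V^{\pi(t)}\|_\infty\le B(t^{-\alpha}+\eta^{2\alpha}),\qquad R(T)\le B\sum_{t=1}^T(t^{-\alpha}+\eta^{2\alpha}).$$

*If $\eta=0$, then $V^{\pi_n}\to V^*$ uniformly, almost surely.*

Proof: Put $\ell_n=\|V^*-V^{\pi_n}\|_\infty$ and $\delta_n=3Jm^2D\|V_{\theta_{n+1}}-V^{\pi_n}\|_{C^1}^2$. By Lemma 4.3,

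$$M_{\pi_{n+1}}V^{\pi_n}\ge MV^{\pi_n}-\delta_n\ge V^{\pi_n}-\delta_n.$$

Iterating gives $V^{\pi_{n+1}}\ge V^{\pi_n}-\delta_n/(1-\gamma)$. One more application of $M_{\pi_{n+1}}$ gives $V^{\pi_{n+1}}\ge MV^{\pi_n}-\delta_n/(1-\gamma)$. Thus $\ell_{n+1}\le\gamma\ell_n+\delta_n/(1-\gamma)$. By Lemma 5.3,

$$\mathbb E\ell_{n+1}\le\gamma\,\mathbb E\ell_n+B_0(\chi^{-\alpha n}+\eta^{2\alpha}),\qquad B_0=\frac{1206Jm^2DL^2}{(1-\gamma)^3\lambda^2}.$$

We have $\gamma\chi<1$, $\chi/(1-\gamma\chi)=2/(1-\gamma)$ and $\ell_0\le2L/(1-\gamma)$. Unrolling the recursion therefore gives

$$\mathbb E\ell_n\le\frac{B_0}{1-\gamma}\big(3\chi^{-\alpha n}+\eta^{2\alpha}\big).$$

A time $t$ in iteration $n$ satisfies $t\le3\sum_{j\le n}\chi^j\le6\chi^n/(1-\gamma)$. Since $18B_0/(1-\gamma)^2\le B$, the first bound follows.

The conditional mean of the $t$-th regret term is $(MV^*-M_{\pi(t)}V^*)(y_{t-1})$. It is at most $\|V^*-V^{\pi(t)}\|_\infty$, because $M_\pi V^*\ge V^\pi$. This gives the second bound. If $\eta=0$, then $\sum_n\mathbb E\ell_n<\infty$, so $\ell_n\to0$ almost surely. ∎

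Substituting Lemma 5.2 gives the result for high-dimensional problems.

**Corollary 6.1 (Logarithmic regret, polynomial in the dimension).** *Under Assumptions 1–4 with the $(k,q)$ basis, there is an absolute constant $c_2$ such that*

$$R(T)\le\frac1{(1-\gamma)^5}\Big(\frac{2dkJDL}{pr}\Big)^{c_2k}\big(1+\log T+\eta^2T\big).$$

Remark: Suppose $P(\cdot|y)=\sum_jg_j(y)\mu_j$ is a finite mixture of unknown laws satisfying Assumption 2, with unknown weights $g_j$ in the span of the basis. Every $V^\pi$ then lies in the span, with parameter norm at most $2^qk^6F\|V^\pi\|_\infty$. Assumption 3 holds with $\eta=0$ for a ball $\Theta$. If slackness comes from Proposition 1, every hypothesis concerns the data of the problem and none concerns a policy.

The next result shows that the rate is optimal and that neither noise nor slackness can be dropped.

**Proposition 2 (Lower bounds).** *Fix $\gamma$. There are families of problems with $d=k=q=1$ and $\eta=0$ on which the worst-case regret of every algorithm is*

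*(a) $\Omega(\log T)$, with Assumptions 1–4 all holding;*

*(b) $\Omega(T^{2/5})$, with only Assumption 4 failing;*

*(c) $\Omega(T^{1/2})$, with only Assumption 2 failing.*

Proof: Let $K=[-1,1]$, $z\in\{0,1\}$ and $C=z+\xi a-a^2/2$. The $\xi_t$ are i.i.d., and each is independent of the past and of $z_t$. For an unknown $\mu\in[0,1/8]$, let

$$\mathbb P(z_{t+1}=1\,|\,a_t)=\tfrac12+\mu(a_0-a_t),$$

where $a_0$ is the initial post-decision state. The three cases are:

- (a) $a_0=0$, and $\xi$ is uniform on $[-\frac12,\frac12]$;
- (b) $a_0=1$, and $\xi$ is uniform on $[1,2]$;
- (c) $a_0=0$ and $\xi\equiv0$.

Let $\Theta$ describe the affine functions with $|\text{slope}|\le1/8$ and $|\text{intercept}|\le4/(1-\gamma)$. Greedy policies ignore $z$, so their values, and $V^*$, are affine with slope $-\mu$. In (a) and (c), greedy decisions satisfy $|a|\le5/8$. The assumptions thus hold as stated.

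The optimal decision is $a^*=\min(1,\xi-\gamma\mu)$, and a decision $a$ has regret at least $(a-a^*)^2/2$.

In (a), $(\xi_t-a_t)/\gamma$ is an estimator of $\mu$ based on a history with Fisher information at most $64t/3$. The van Trees inequality (Gill & Levit (1995)) bounds its Bayes mean squared error below by $1/(64t/3+I_0)$. Here $I_0$ is the information of a fixed smooth prior that vanishes at the endpoints. Summing over $t$ proves (a).

In (b) and (c), compare $\mu=0$ with $\mu=\epsilon$, and call the regrets $R_0$ and $R_\epsilon$. For $\mu=0$ we have $a^*=a_0$. The Kullback–Leibler divergence between the two laws of the history is therefore at most

$$\tfrac{16}3\epsilon^2\,\mathbb E_0\sum_{t\le T}(a_t-a_0)^2\le\tfrac{32}3\epsilon^2R_0.$$

Either $R_0\ge1/(25\epsilon^2)$, or by Pinsker's inequality the total variation distance is at most $1/2$.

Consider the second case. When $\xi_t\le a_0+\gamma\epsilon/2$, the two optimal decisions differ by at least $\gamma\epsilon/2$. The two regrets of any decision then add up to at least $\gamma^2\epsilon^2/16$. This event is independent of the likelihood ratio at time $t$. Its probability $P_\epsilon$ is $\gamma\epsilon/2$ in (b) and $1$ in (c). Integrating against the minimum of the two laws gives

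$$R_0+R_\epsilon\ge TP_\epsilon\gamma^2\epsilon^2/32.$$

Take $\epsilon=T^{-1/5}/8$ in (b) and $\epsilon=T^{-1/4}/8$ in (c). ∎

## 7 Extension with Chebyshev polynomial approximation

Ma & Powell (2010) close by asking for convergent on-policy algorithms with nonlinear or nonparametric approximations. We obtain both in fixed dimension. The constants in this section are not claimed to be polynomial in $d$.

Take $q=d$ and use all Chebyshev polynomials:

$$\phi_\nu=\mathcal T_\nu/w_\nu,\qquad w_\nu=2^d\prod_i(1+\nu_i)^7.$$

This basis meets the normalization of Section 3.3, and $\sum_\nu1/w_\nu\le1$.

For $\varrho>1$, let $\mathcal E_\varrho\subset\mathbb C^d$ be the product of the filled ellipses with foci $\pm1$ and semi-axes summing to $\varrho$. We use two classical facts. On $\mathcal E_\varrho$ we have $|\mathcal T_\nu|\le\varrho^{|\nu|_1}$. A function that is holomorphic and bounded by $H$ there has Chebyshev coefficients at most $2^dH\varrho^{-|\nu|_1}$.

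**Lemma 7.1 (Propagation of smallness).** *Let $\varrho>1$, $H>0$ and $0<v\le1/2$. There are $0<\kappa\le1\le\beta$ such that, whenever $|\vartheta_\nu|\le H\varrho^{-|\nu|_1}$ for all $\nu$, the set $\{|V_\vartheta|<\kappa|\vartheta|^\beta\}$ fills at most a fraction $v$ of $\mathcal Y$. For fixed $d$ and $v$, the exponent $\beta$ can be chosen independently of $H$, with $\beta\to1$ as $\varrho\to\infty$.*

Proof: Put $f=V_\vartheta$ and $A=4d/v$. The function $f$ is holomorphic and bounded by $H$ on $\mathcal E_\varrho$.

Suppose that on a box $Q\subset\mathcal Y$, for every $k\ge0$, the function $f$ is within $2H\epsilon^k$ of a polynomial of degree at most $k$, where $\epsilon<1/A$. Let $E$ fill at least a fraction $v$ of $Q$, and put $\sigma=\sup_E|f|$. By (9),

$$\sup_Q|f|\le A^k(\sigma+4H\epsilon^k).$$

Choose the least $k$ with $H\epsilon^k\le\sigma$, or let $k\to\infty$ if $\sigma=0$. This gives

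$$\sup_Q|f|\le5AH^{1-\mu}\sigma^\mu,\qquad\mu=1-\frac{\log A}{\log(1/\epsilon)}.\tag{10}$$

Now let $E$ fill at least a fraction $v$ of $\mathcal Y$. If $\varrho>A$, truncating the Chebyshev series gives (10) with $Q=\mathcal Y$ and $\epsilon=1/\varrho$.

Otherwise, divide $\mathcal Y$ into congruent cubes. By Cauchy's estimates we can make them so small, depending only on $\varrho$ and $A$, that Taylor polynomials give $\epsilon=A^{-2}$ on the union of any two cubes sharing a face. The set $E$ fills at least a fraction $v$ of one cube. Apply (10) there, and then to successive unions of neighbors, using the preceding cube as the small set.

In both cases $\|f\|_\infty\le c\,(\sup_E|f|)^{\mu'}$. The constant $c$ and the exponent $\mu'\in(0,1)$ do not depend on $f$ or $E$. Moreover $\mu'$ does not depend on $H$, and $\mu'\to1$ as $\varrho\to\infty$.

Finally, $|\vartheta_\nu|$ is at most both $2^dw_\nu\|f\|_\infty$ and $H\varrho^{-|\nu|_1}$. Their geometric mean with weights $1-1/\varrho$ and $1/\varrho$ is square summable in $\nu$. Thus

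$$|\vartheta|\le c'\big(\sup_E|f|\big)^{1/\beta},\qquad1/\beta=(1-1/\varrho)\mu'.$$

If $\vartheta\ne0$ and $c'\kappa^{1/\beta}<1$, this inequality fails for $E=\{|f|<\kappa|\vartheta|^\beta\}$. That set therefore fills less than a fraction $v$. ∎

**Lemma 7.2 (Analytic families).** *Let $S\subset\mathbb R^n$ be compact, and let $f(s,y)$ be real analytic near $S\times\mathcal Y$. Write $f(s,\cdot)=V_{\vartheta(s)}$. There are $\varrho>1$ and $H$ such that $|\vartheta_\nu(s)|\le H\varrho^{-|\nu|_1}|\vartheta(s)|$ for all $s\in S$ and all $\nu$.*

Proof: The function $f$ extends to a bounded holomorphic function on a complex neighborhood of $S\times\mathcal Y$. Hence, for some $\varrho>1$, the vector $\tilde\vartheta(s)=(\varrho^{|\nu|_1}\vartheta_\nu(s))_\nu$ is an analytic $\ell^2$-valued function near $S$. In particular, $|\vartheta(s)|^2$ and $|\tilde\vartheta(s)|^2$ are real analytic.

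Suppose no bound $|\tilde\vartheta|\le H|\vartheta|$ holds on $S$. Then the semianalytic set

$$\{(s,t):|\vartheta(s)|^2<t\,|\tilde\vartheta(s)|^2\}$$

accumulates at some point $(s_0,0)$ with $s_0\in S$. By the curve selection lemma (Łojasiewicz (1965)), an analytic arc $(s(u),t(u))$ starts at this point and lies in the set for small $u>0$.

Along the arc, $\tilde\vartheta(s(u))=u^j\tilde g+O(u^{j+1})$ for some $j\ge0$ and $\tilde g\ne0$. So $\vartheta(s(u))=u^jg+O(u^{j+1})$, where $g_\nu=\varrho^{-|\nu|_1}\tilde g_\nu$ and $g\ne0$. The ratio $|\vartheta|^2/|\tilde\vartheta|^2$ thus has a positive limit, which contradicts $t(u)\to0$. ∎

**Theorem 4 (Value functions of unknown form).** *Suppose Assumptions 1–4 hold with $q=d$, $\eta=0$ and the full Chebyshev basis.*

*(a) If $\Theta=\{\theta:|\theta|\le L,\ |\theta_\nu|\le b_{|\nu|_1}\}$ with $\limsup_kb_k^{1/k}<1$, then $\mathbb E\|V^*-V^{\pi(t)}\|_\infty=O(t^{-\alpha})$ for some $\alpha>0$.*

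*(b) If moreover $b_k^{1/k}\to0$, then $R(T)=O(T^\varepsilon)$ for every $\varepsilon>0$.*

*(c) If instead $\Theta$ is the set of coefficient vectors of a family as in Lemma 7.2, then $R(T)=O(\log T)$.*

Proof: Apply Lemma 7.1 with $v=\tau^d/2$. A set that fills at most this fraction of $\mathcal Y$ fills at most half of any cube of half-width $\tau$.

In (a), the elements of $\Theta-\Theta$ satisfy the hypothesis of Lemma 7.1 for some $\varrho>1$. In (b), they satisfy it for every $\varrho$, so $\beta$ can be arbitrarily close to one.

In (c), apply Lemma 7.2 to the differences $f(s,\cdot)-f(s',\cdot)$. Lemma 7.1 then applies to the unit vectors $\vartheta/|\vartheta|$ and shows that $\Theta$ is $(\kappa,1)$-determined.

In each case Theorem 3 gives the result. ∎

Part (c) covers any fixed neural network with analytic activations and weights in a compact set, provided Assumption 3 holds. The weights need not be identifiable. In (a) and (b), $G$ is 2-Lipschitz and $\Theta$ is stable under truncation, so polynomials of degree $O(\log N)$ suffice in Step 4.

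Remark: Consider the system $x_{t+1}=f(x_t+u_t)+W_{t+1}$, with the constraint $a=x+u\in[-1,1]^d$ and nondegenerate Gaussian noise. The map $f$ is unknown but holomorphic on some $\mathcal E_\varrho$, with a known bound. The contribution is a bounded measurable function of $x$, minus $|u|^2/2$, minus the penalty of Proposition 1.

Each $V^\pi$ is the integral of a function of quadratic growth against a Gaussian density with mean $f(y)$. It is therefore holomorphic wherever $f$ is, with bounds independent of $\pi$ and of the penalty exponent $s$. Choosing $L$ and $(b_k)$ first and $s$ afterwards verifies all the assumptions, so (a) applies. If $f$ is entire with known growth, (b) applies.

## 8 Conclusion

Under a twist condition and regular noise, a greedy policy spreads its post-decision states in every direction that the constraints leave open, at a scale that is inversely polynomial in the dimension. Given slackness, this replaces the irreducibility and coverage hypotheses used in the analysis of on-policy LSPI. It yields logarithmic regret for polynomial value functions of fixed degree, and convergence for analytic value functions of unknown form.

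Two questions remain open. The first is the optimal regret when constraints may bind permanently, for which Proposition 2 gives only the lower bound $T^{2/5}$. The second is whether Theorem 1 holds when the global maximizer is replaced by the output of a local solver.
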